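\documentclass{article}
\usepackage[letterpaper,textheight=9in,textwidth=5.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\Sol}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{Kernel Stochastic Optimization for Optimal Transport\\ without Smoothness or Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel stochastic gradient descent (SGD) solves the dual of an optimal transport (OT) problem using one pair of samples and one cost evaluation per step. Its convergence theorem, due to Genevay, Cuturi, Peyr\'e and Bach, requires a positive entropic regularization $\eps$ and potentials that belong to the reproducing kernel Hilbert space (RKHS). We remove both hypotheses. The starting point is that projecting the coefficients of the method amounts to a capacity constraint on the transport plan. This leads to three results: \emph{(i)} with steps $Ck^{-a}$ and projection radii $rk^{-b}$, where $0<b<a<1$, the last iterate converges almost surely to the set of optimal potentials, for every $\eps\ge0$ and with no regularity of the potentials; \emph{(ii)} this range of $b$ is exact, and in particular the original fixed radius can fail with probability one; \emph{(iii)} for Lipschitz costs in dimensions $d,d'\ge3$, a multiscale kernel gives error $O(n^{-1/(d+d')})$ from $n$ cost evaluations, uniformly in $\eps\ge0$ and in the measures. At $\eps=0$, no algorithm computes potentials at a better rate.
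\end{abstract}

\section{Introduction}

Probability measures in learning problems are often available only through samples. To compute OT between two such measures $\mu$ and $\nu$ for a cost $c$, Genevay, Cuturi, Peyr\'e and Bach~\cite{GCPB} expand the dual potentials on kernels $\kappa$ and $\ell$. From i.i.d.\ pairs $(x_k,y_k)\sim\mu\otimes\nu$, they build
\begin{equation}\label{sgd}
(u_n,v_n)=\sum_{k=1}^n\alpha_k\big(\kappa(\cdot,x_k),\ell(\cdot,y_k)\big),\quad
\alpha_k=\Pi_{[-r_k,r_k]}\Big(\gamma_k\big(1-e^{\frac{u_{k-1}(x_k)+v_{k-1}(y_k)-c(x_k,y_k)}{\eps}}\big)\Big),
\end{equation}
where $\Pi$ denotes projection, $\gamma_k=C/\sqrt k$ and $r_k=r$. Their convergence result~\cite[Section 5]{GCPB} states that the iterates converge to a dual solution if $\eps>0$, if the solutions lie in the RKHSs of $\kappa$ and $\ell$, and if $r$ is large enough.

These hypotheses exclude basic examples. For the quadratic cost and two Gaussian measures with different means, the potentials are unbounded, so they lie in the RKHS of no bounded kernel. Unregularized OT is excluded as well, because its dual is constrained. Our aim is to show that~\eqref{sgd} solves these problems too, provided that the radius is small rather than large.

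\medskip\noindent\textbf{Previous works.}
Later stochastic solvers for two continuous measures include online Sinkhorn~\cite{MP} and SGD on Fourier coefficients~\cite{BBT}. Both need $\eps>0$. At $\eps=0$, SGD has been analyzed when one measure is discrete~\cite{Genans}, and a batch kernel method is available for very smooth problems~\cite{Vacher}. The statistical theory of entropic OT~\cite{RS,LOW} counts samples and allows all pairwise costs to be used. It does not concern~\eqref{sgd}, which sees a single cost value per pair.

Kernel SGD with a target outside the RKHS is well understood for least squares~\cite{YP,DB}. The work closest to ours in method is that of Berthier, Kobeissi and Bach~\cite{BKB} on optimal control. They run kernel SGD on an exactly penalized dual and prove that the expected objective of the averaged iterate converges, without RKHS membership. They assume that the optimal measure has a bounded density, whereas optimal plans are typically singular with respect to $\mu\otimes\nu$.

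We borrow several tools. Capacity-constrained OT and its dual are studied by Korman, McCann and Seis~\cite{KM,KMS}. The moving comparison point of Section~\ref{sec-conv} is due to Zamani and Glineur~\cite{ZG}, and was extended to SGD by Liu and Zhou~\cite{LZ}. The dyadic estimates of Section~\ref{sec-lip} follow~\cite{Dudley,WB}, and multiscale representations have long been used to accelerate transport solvers~\cite{Merigot,Sherman,LR}. Lower bounds on cost queries are known for estimating discrete transport values~\cite{ABRR} and for recovering sparse plans~\cite{Aug}. Like the latter, ours hides cheap pairs at random, but it concerns potentials.

\medskip\noindent\textbf{Contributions.}
Our main result, Proposition~\ref{main}, gives almost sure $L^1$ convergence of the last iterate of~\eqref{sgd} for every $\eps\ge0$. The dual supremum only has to be approachable in the RKHS, which holds for universal kernels (with a constant added when $\eps=0$ and the spaces are not compact). To our knowledge, this is the first convergence theorem for~\eqref{sgd} without RKHS membership, and the first at $\eps=0$. Section~\ref{sec-sharp} shows that our range of radii cannot be enlarged. It also shows that the unmodified method of~\cite{GCPB} converges on average without RKHS membership. Propositions~\ref{rate} and~\ref{lower} then give a rate for Lipschitz costs that is uniform in $\eps$, and a matching lower bound for small $\eps$ that holds for all adaptive randomized algorithms.

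\medskip\noindent\textbf{Notations.}
The measures $\mu,\nu$ are probabilities on Polish spaces $\X,\Y$. We set $P=\mu\otimes\nu$, $z=(x,y)$ and $(u\oplus v)(z)=u(x)+v(y)$. We write $\A=\{u\oplus v:u\in L^1(\mu),\,v\in L^1(\nu)\}$, and $\|\cdot\|_1$ for the norm of $L^1(P)$. The kernels $\kappa,\ell$ are bounded and measurable, with RKHSs $\mathcal H,\mathcal G$. The kernel $K(z,z')=\kappa(x,x')+\ell(y,y')$ has RKHS $\K=\{u\oplus v:u\in\mathcal H,\,v\in\mathcal G\}$. Its norm satisfies $\|u\oplus v\|^2\le\|u\|_{\mathcal H}^2+\|v\|_{\mathcal G}^2$ and $\sup|h|\le R\|h\|$, where $R^2=\sup_zK(z,z)$. With $w_k=u_k\oplus v_k$, iteration~\eqref{sgd} reads
\[
w_0=0,\qquad w_k=w_{k-1}+\alpha_kK(\cdot,z_k).
\]
We write $\Gamma_n=\sum_{k\le n}\gamma_k$, and $\E_k$ for expectation given $z_1,\dots,z_k$. By convention, $e^{s/0}=0$ for $s\le0$ and $e^{s/0}=+\infty$ for $s>0$. Thus~\eqref{sgd} is defined at $\eps=0$: when $r_k\ge\gamma_k$, it takes $\alpha_k=\gamma_k$ if $w_{k-1}(z_k)\le c(z_k)$, and $\alpha_k=-r_k$ otherwise.

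\section{Optimal Transport: Dual, Semi-dual and Capacity-Constrained Formulations}

Throughout, $c$ is a Borel function bounded from below. If $\eps>0$, we assume $c\in L^1(P)$. If $\eps=0$, we assume that $c$ is continuous and bounded above pointwise by an element of $\A$.

\medskip\noindent\textbf{Primal, Dual and Semi-dual Formulations.}
Let $\psi(q)=\eps q(\log q-1)$ for $q\ge0$. With the normalization of~\cite{GCPB},
\[
W_\eps=\min_\pi\ \int c\dd\pi+\int\psi\Big(\frac{\mathrm d\pi}{\mathrm dP}\Big)\dd P,
\]
where $\pi$ ranges over couplings of $\mu$ and $\nu$. The second term is absent if $\eps=0$, and is $+\infty$ if $\eps>0$ and $\pi\not\ll P$. For $M\in[2,\infty]$ and $w\in\A$, define
\[
\phi_M(s)=\sup_{0\le q\le M}\big(qs-\psi(q)\big),\qquad
f^M(z,w)=w(z)-\phi_M\big(w(z)-c(z)\big),\qquad
F^M(w)=\int f^M(\cdot,w)\dd P .
\]
The usual dual objective is $F=F^\infty$. We denote its solution set by $\Sol=\{w\in\A:F(w)=W_\eps\}$.

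We use the following standard facts. For $\eps>0$, the set $\Sol$ has a single element $w^\star$, the optimal plan has density $p^\star=e^{(w^\star-c)/\eps}$, and $W_\eps=\int w^\star\dd P-\eps$~\cite[Section 4]{Nutz}. For $\eps=0$, an optimal plan exists, and $W_0$ is the supremum of $\int u\oplus v\dd P$ over bounded continuous $u,v$ with $u\oplus v\le c$~\cite[Theorem 1.3]{Villani}.

At $\eps=0$, the functional $F$ imposes $u\oplus v\le c$ only $P$-a.e., but this still yields Kantorovich potentials. Indeed, the closed set $\{(x,s,y,t):s+t\le c(x,y)\}$ then contains the product of the supports of the laws of $(x,u(x))$ and $(y,v(y))$. The constraint therefore holds everywhere once $u$ and $v$ are set to $-\infty$ on null sets.

For bounded $v$, the semi-dual objective is $H_\eps(v)=\int v^{c,\eps}\dd\mu+\int v\dd\nu-\eps\le W_\eps$, where
\[
v^{c,\eps}(x)=-\eps\log\int e^{(v(y)-c(x,y))/\eps}\dd\nu(y)\quad(\eps>0),\qquad v^{c,0}(x)=\inf_y\big(c(x,y)-v(y)\big).
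\]

\noindent\textbf{Projection as a Capacity Constraint.}
For finite $M$, the functional $F^M$ is the dual objective of the transport problem with the added constraint $\mathrm d\pi/\mathrm dP\le M$. The function $\phi_M(s)$ is nonnegative, convex and nondecreasing in $s$, and concave and nondecreasing in $M$. In particular $F^M\ge F$. The supremum defining $\phi_M(s)$ is attained at
\[
\phi_M'(s):=\min(e^{s/\eps},M),
\]
which is therefore a subgradient. Evaluating at this point gives $\phi_M\ge\eps\phi_M'$.

\begin{proposition}[Exact stochastic gradient]\label{cap}
Suppose $r_k\ge\gamma_k$. Set $M_k=1+r_k/\gamma_k$ and $q_k=\phi'_{M_k}(w_{k-1}(z_k)-c(z_k))$. Then $\alpha_k=\gamma_k(1-q_k)$. For every $h\in\K$ determined by $z_1,\dots,z_{k-1}$,
\begin{equation}\label{subgrad}
\E_{k-1}\big[\alpha_k\,(w_{k-1}-h)(z_k)\big]\le\gamma_k\big(F^{M_k}(w_{k-1})-F^{M_k}(h)\big).
\end{equation}
\end{proposition}

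\begin{proof}
The argument of the projection in~\eqref{sgd} is at most $\gamma_k\le r_k$. Only the lower endpoint can therefore be active, and it caps the exponential at $M_k$. By convexity of $\phi_{M_k}$, we have $(1-q_k)(w_{k-1}-h)(z_k)\le f^{M_k}(z_k,w_{k-1})-f^{M_k}(z_k,h)$. Integrate in $z_k$.
\end{proof}

The next statement, proved in Appendix~\ref{app}, shows that the effect of the constraint vanishes as $M$ grows. It requires no regularity of the approximate maximizers.

\begin{proposition}[Large capacity]\label{stab}
Let $M_k\to\infty$ be finite numbers, and let $(h_k)$ be any sequence in $\A$.
\begin{enumerate}
\item[(i)] One has $\limsup_kF^{M_k}(h_k)\le W_\eps$.
\item[(ii)] If $\liminf_kF^{M_k}(h_k)\ge W_\eps$, then $\inf_{w\in\Sol}\|h_k-w\|_1\to0$. If moreover $\eps>0$, then $\phi_{M_k}'(h_k-c)\to p^\star$ in $L^1(P)$.
\end{enumerate}
\end{proposition}

\section{Continuous Optimal Transport beyond the RKHS}\label{sec-conv}

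In this section and the next, $\gamma_k=Ck^{-a}$ and $r_k=rk^{-b}$, where $0<a<1$, $b\ge0$, and $C,r>0$ are arbitrary. We replace membership in the RKHS by the condition
\begin{equation}\label{approx}\tag{A}
\sup_{h\in\K}F(h)=W_\eps .
\end{equation}

\noindent\textbf{Universal Kernels.}
Condition~\eqref{approx} holds when $\K$ contains a solution, as in~\cite{GCPB}, but it is much weaker. Call a kernel on a locally compact space \emph{universal} if every compactly supported continuous function is a uniform limit of elements of its RKHS. The Gaussian kernel on $\R^d$ is an example, and adding a positive constant to a kernel preserves universality.

\begin{proposition}\label{univ}
Let $\X,\Y$ be locally compact and $\kappa,\ell$ universal. Then~\eqref{approx} holds for every $\eps>0$. It also holds for $\eps=0$ if $\X,\Y$ are compact or if $\K$ contains the constants.
\end{proposition}

\begin{proof}
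Let $\eps>0$ and $w^\star=u^\star\oplus v^\star$. Project $u^\star$ and $v^\star$ pointwise onto $[-N,N]$. The sum of the projections is at most $(w^\star)_+$, so the exponential in $F$ is dominated by $p^\star+e^{-c/\eps}$. Hence the dual value tends to $W_\eps$ as $N\to\infty$. Each bounded measurable potential is in turn an a.e.\ limit of a uniformly bounded sequence from the RKHS, and dominated convergence applies again.

Let $\eps=0$, and take bounded continuous $u,v$ with $u\oplus v\le c$. On compact spaces, approximate $u-\eta$ and $v-\eta$ uniformly within $\eta$, and let $\eta\to0$. If $\K$ contains the constants, choose $B$ with $u+B\ge0$ and $v+B\ge0$. Multiply these two functions by compactly supported cutoffs increasing to $1$, approximate the products uniformly within $\eta$, and subtract $2B+2\eta$ from the sum. This gives elements of $\K$ below $u\oplus v$ whose integrals approach $\int u\oplus v\dd P$.
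\end{proof}

\noindent\textbf{Convergence of the Last Iterate.}
We can now state the main result.

\begin{proposition}[Almost sure convergence]\label{main}
Let $\eps\ge0$ and $0<b<a<1$, and assume~\eqref{approx}. If $b\le a/2$, assume also that $\K$ contains a function $\chi\ge1$. Then, almost surely,
\[
\inf_{w\in\Sol}\|u_n\oplus v_n-w\|_1\to0
\qquad\text{and}\qquad
\int u_n\dd\mu+\int v_n\dd\nu-\eps\to W_\eps .
\]
If $\eps>0$, then also $\min(e^{(u_n\oplus v_n-c)/\eps},M_n)\to p^\star$ in $L^1(P)$ almost surely.
\end{proposition}

The function $\chi$ exists for universal kernels on compact spaces, and for any kernel once a positive constant is added. For example, the proposition covers the quadratic cost on $\R^d$, all measures with finite second moments and all $\eps\ge0$, with the kernel $1+e^{-|x-x'|^2}$. For $\eps>0$ the Gaussian kernel itself suffices, for instance with $a=1/2$ and $b=1/3$.

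The difficulty is that the objective changes with $k$, while the stochastic gradients can be of order $M_k\to\infty$. We begin with a lemma that controls the noise. It uses the fact that all the large coefficients have the same sign, so that their sum is bounded by the displacement they produce.

\begin{lemma}\label{escape}
Under the assumptions of Proposition~\ref{main}, fix $s\in(0,1)$, $B>0$ and $\eta\in(0,\frac12]$. The following holds for all large $n$ and all integers $m\in[n^s,n)$. Let $T_m\ge\dots\ge T_n\ge1$ be deterministic, with $\sum_{k=m+1}^n\gamma_k/T_k\le B\log n$. Let $(\xi_k,\Phi_k)_{m\le k\le n}$ be an adapted process in $\K\times\R$ with $\Phi_k\ge\frac12T_k\|\xi_k\|^2$. Suppose that for $m<k\le n$, writing $D_k=\alpha_k\xi_{k-1}(z_k)$,
\begin{equation}\label{rec}
\xi_k=\xi_{k-1}+\frac{\alpha_k}{T_k}K(\cdot,z_k),\qquad
\Phi_k\le\Phi_{k-1}+D_k-\E_{k-1}D_k+\frac{R^2\alpha_k^2}{2T_k}.
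\end{equation}
Then $\Prob(\Phi_m\le\frac12\text{ and }\Phi_n>\Phi_m+\eta)\le n^{-2}$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the first $k\ge m$ with $\Phi_k>1$, or $n$ if there is none. All sums below run over $m<k\le\sigma$. For these $k$ we have $\|\xi_{k-1}\|^2\le2/T_k\le2$, and so $D_k^2\le2R^2\alpha_k^2/T_k$.

We first bound $Q=\sum\alpha_k^2/T_k$ on every path. If $b>a/2$, then $\alpha_k^2\le(r^2/C)m^{a-2b}\gamma_k$, whence $Q=O(m^{a-2b}\log n)$. Otherwise we use $\chi$. Since $\alpha_k\le\gamma_k$, considering the two signs of $\alpha_k$ gives
\[
|\alpha_k|\le-\alpha_k\chi(z_k)+(1+\sup\chi)\gamma_k .
\]
Divide by $T_k$ and sum. By~\eqref{rec},
\[
\sum\frac{|\alpha_k|}{T_k}\le\langle\xi_m-\xi_\sigma,\chi\rangle+(1+\sup\chi)B\log n .
\]
Since $\|\xi_m-\xi_\sigma\|\le2\sqrt2+Rr$ and $|\alpha_k|\le r_m$, we get $Q=O(m^{-b}\log n)$. In both cases there is a $\rho>0$ such that $Q\le n^{-4\rho}$ on every path, for all large $n$.

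Set $\lambda=n^\rho$. Then $\lambda^2\sum D_k^2\le2R^2n^{-2\rho}\le\frac14$ for large $n$. The event $\{k\le\sigma\}$ is determined by $z_1,\dots,z_{k-1}$, and $e^{t-t^2}\le1+t$ for $|t|\le\frac12$. On this event, therefore, $\E_{k-1}e^{\lambda D_k-\lambda^2D_k^2}\le e^{\lambda\E_{k-1}D_k}$. Iterating, and using the bound on $\lambda^2\sum D_k^2$, we obtain
\[
\E\exp\Big(\lambda\sum(D_k-\E_{k-1}D_k)\Big)\le e^{1/4}.
\]
By Markov's inequality, $\sum(D_k-\E_{k-1}D_k)\le\eta/2$ with probability at least $1-n^{-2}$ for large $n$. In that case $\Phi_\sigma\le\Phi_m+\eta/2+R^2Q/2\le\Phi_m+\eta$. If also $\Phi_m\le\frac12$, then $\Phi_\sigma\le1$, which forces $\sigma=n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
Since $b<a$, the sequence $M_k$ increases to infinity, and Proposition~\ref{cap} applies for large $k$. Fix $\eta>0$, small in terms of $a$. By~\eqref{approx}, there is $h\in\K$ with $F(h)\ge W_\eps-\eta$. By Proposition~\ref{stab}(i), there is a finite $\bar M$ with $F^{\bar M}\le W_\eps+\eta$ on $\A$. We apply Lemma~\ref{escape} twice.

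\emph{Step 1: growth of the iterates.} Take $m=\lceil n^{(1-a)/4}\rceil$, $T_k=\Gamma_n$, and
\[
\xi_k=\frac{w_k-h}{\Gamma_n},\qquad \Phi_k=\frac{\|w_k-h\|^2}{2\Gamma_n}+2\eta\,\frac{\Gamma_n-\Gamma_k}{\Gamma_n}.
\]
For large $n$, inequality~\eqref{subgrad} gives $\E_{k-1}D_k\le2\eta\gamma_k/\Gamma_n$, and expanding the square yields~\eqref{rec}. Moreover $\|w_m\|\le Rrm$ and $m^2=o(\Gamma_n)$, so $\Phi_m\le3\eta$ for large $n$. By the lemma and Borel--Cantelli, almost surely,
\begin{equation}\label{growth}
\|w_n-h\|^2\le8\eta\,\Gamma_n\quad\text{for all large }n.
\end{equation}

\emph{Step 2: a monotone sequence of objectives.} Now take $m=\lceil n/2\rceil$. For $m\le k\le n$, set
\[
\omega_k=\frac{M_n-\bar M}{M_k-\bar M},\qquad G_k(w)=\omega_k\big(W_\eps+\eta-F^{M_k}(w)\big).
\]
For large $n$ we have $1\le\omega_k\le2$, because $M_n/M_m\to2^{a-b}<2$. Each $G_k$ is convex and nonnegative. For fixed $w$, the function $M\mapsto W_\eps+\eta-F^M(w)$ is concave and is nonnegative at $\bar M$. Its ratio to $M-\bar M$ is thus nonincreasing on $(\bar M,\infty)$. It follows that $G_k\le G_{k-1}$.

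\emph{Step 3: the last iterate.} Let $T_k=1+\sum_{j=k+1}^n\gamma_j/\omega_j$. Since $T_k\ge1+(n-k)\gamma_n/2$ and $\gamma_k\le2\gamma_n$, we have $\sum_{k=m+1}^n\gamma_k/T_k=O(\log n)$. Put $\theta_k=1-T_k/T_{k-1}=\gamma_k/(\omega_kT_{k-1})$, and define
\[
\zeta_m=h,\quad\zeta_k=(1-\theta_k)\zeta_{k-1}+\theta_kw_{k-1},\quad
\xi_k=\frac{w_k-\zeta_k}{T_k},\quad\Phi_k=G_k(\zeta_k)+\frac{T_k}2\|\xi_k\|^2 .
\]
Then $w_{k-1}-\zeta_k=T_k\xi_{k-1}$. This gives the first relation in~\eqref{rec}, and hence
\[
\frac{T_k}2\|\xi_k\|^2\le\frac{T_{k-1}}2\|\xi_{k-1}\|^2+D_k+\frac{R^2\alpha_k^2}{2T_k}.
\]
Step 2, convexity and~\eqref{subgrad} give
\[
G_k(\zeta_k)-G_{k-1}(\zeta_{k-1})\le\theta_k\big(G_k(w_{k-1})-G_k(\zeta_{k-1})\big)
=\frac{\gamma_k}{T_{k-1}}\big(F^{M_k}(\zeta_{k-1})-F^{M_k}(w_{k-1})\big)\le-\E_{k-1}D_k .
\]
Adding the two displays proves the second relation in~\eqref{rec}.

By~\eqref{growth}, almost surely for large $n$,
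\[
\Phi_m\le4\eta+\frac{8\eta\,\Gamma_m}{\Gamma_n-\Gamma_m}\le c_a\eta,
\]
where $c_a$ depends only on $a$. We take $\eta\le1/(2c_a)$. The lemma and Borel--Cantelli then give $\Phi_n\le(c_a+1)\eta$ for all large $n$. Since $T_n=\omega_n=1$, this implies
\[
\sup_{\zeta\in\K}\Big(F^{M_n}(\zeta)-\tfrac12\|w_n-\zeta\|^2\Big)\ge W_\eps-c_a\eta .
\]

\emph{Step 4: conclusion.} Let $\eta\to0$ along a sequence, and let $h_n$ attain the last supremum up to $1/n$. By Proposition~\ref{stab}(i), almost surely $F^{M_n}(h_n)\to W_\eps$ and $\|w_n-h_n\|\to0$. In particular $w_n-h_n\to0$ uniformly. Proposition~\ref{stab}(ii) gives the first claim. The second follows because $\int w\dd P=W_\eps+\eps$ on $\Sol$. For $\eps>0$, the ratio $\phi'_{M_n}(w_n-c)/\phi'_{M_n}(h_n-c)$ tends to $1$ uniformly, which gives the third.
\end{proof}

\section{Sharpness of the Projection Radius}\label{sec-sharp}

We assume $\eps>0$ in this section, and examine the exponents left out of Proposition~\ref{main}.

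\medskip\noindent\textbf{Fixed Radius.}
The method of~\cite{GCPB} has $b=0$. Without RKHS membership it still converges on average, whatever the radius.

\begin{proposition}[Convergence on average]\label{fixed}
If $b=0$ and~\eqref{approx} holds, then $\Gamma_n^{-1}\sum_{k\le n}\gamma_k\,\E\|w_{k-1}-w^\star\|_1\to0$.
\end{proposition}

\begin{proof}
Choose $k_0$ with $\gamma_{k_0}\le r$. Let $h\in\K$, take $s_0\ge0$ with $h-c\le s_0$, and set $\Lambda=2e^{(s_0+rR^2)/\eps}$. For $k>k_0$, write $s=(w_{k-1}-c)(z_k)$, $s'=(h-c)(z_k)$ and $\Delta=\int_{s'}^s(q_k-\phi'_{M_k}(t))\dd t\ge0$. Expanding the square gives
\[
\|w_k-h\|^2\le\|w_{k-1}-h\|^2+2\gamma_k\big(f^{M_k}(z_k,w_{k-1})-f^{M_k}(z_k,h)\big)-2\gamma_k\Delta+R^2\alpha_k^2 .
\]
If $q_k\le\Lambda$, then $\alpha_k^2\le\Lambda^2\gamma_k^2$. If $q_k>\Lambda$, then $[s_0,s_0+rR^2]\subset[s',s]$, and $\phi'_{M_k}\le q_k/2$ on the smaller interval. In that case $2\gamma_k\Delta\ge R^2r\gamma_kq_k\ge R^2\alpha_k^2$. Summing, and using $F^{M_k}\ge F$, we obtain
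\begin{equation}\label{regret}
\sum_{k_0<k\le n}\gamma_k\,\E\big[F(h)-F^{M_k}(w_{k-1})\big]\le\tfrac12\big(\|h\|+Rrk_0\big)^2+\tfrac12R^2\Lambda^2\sum_{k\le n}\gamma_k^2 .
\end{equation}
The right side is $o(\Gamma_n)$. By~\eqref{approx} and Proposition~\ref{stab}(i), the weighted average of $\E(W_\eps-F^{M_k}(w_{k-1}))_+$ therefore tends to zero.

Fix $\theta>0$. By Proposition~\ref{stab}(ii), there is $\eta>0$ such that, for large $M$, the inequality $F^M(w)\ge W_\eps-\eta$ implies $\|w-w^\star\|_1\le\theta$. Since $F^M(w^\star)\ge W_\eps$, concavity along the segment from $w^\star$ to $w$ gives
\[
\|w-w^\star\|_1\le\theta+\frac\theta\eta\big(W_\eps-F^M(w)\big)_+\qquad\text{for all }w\in\A .
\]
Average this over the iterates, and let $n\to\infty$ and then $\theta\to0$.
\end{proof}

\noindent\textbf{Failure of the Last Iterate.}
With a fixed radius, a point that is rarely sampled can trigger a full-size jump at an arbitrarily late time. With a radius that shrinks as fast as the step, the capacity stays bounded and the method is biased.

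\begin{proposition}[The range $0<b<a$ is exact]\label{counter}
Let $\eps,C,r>0$ and $0<a<1$, and suppose that $b=0$ or $b\ge a$. There are compact spaces, measures, a Lipschitz cost and continuous universal kernels for which $\Prob(\|w_n-w^\star\|_1\to0)=0$.
\end{proposition}

\begin{proof}
\emph{Case $b=0$.} Let $t_j=2^{-j^2}$ for $j\ge2$, and let $\X=\{0\}\cup\{\pm t_j:j\ge2\}$. Let $\Y$ be a single point, with $\ell=1$, and let $c(x)=x_+$. With $A=8/\min(a,1-a)$, put $\mu(\{t_j\})=t_j$ and $\mu(\{-t_j\})=t_j^A$. The remaining mass, which exceeds $\frac12$, is at $0$. Define
\[
e_j=t_j^2\one_{\{t_j\}}+\one_{\{-t_j\}},\quad e_j'=\one_{\{-t_j\}},\quad
\kappa(x,x')=1+\sum_jt_j^2\big(e_j(x)e_j(x')+e_j'(x)e_j'(x')\big).
\]
This kernel is continuous. It is universal because its RKHS contains the constants and the indicators of all isolated points. Here $w^\star=c$, and there is $\theta>0$ such that, for every $M\ge2$,
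\begin{equation}\label{quad}
W_\eps-F^M(w)=\int\big(\phi_M(w-c)-(w-c)-\eps\big)\dd\mu\ge\theta\int\min\big((w-c)^2,1\big)\dd\mu .
\end{equation}

Fix $L\ge1$, set $n=\lceil Lt_j^{-A}\rceil$, and let $j\to\infty$. The function $h_j=\sum_{i\le j}t_i\one_{\{t_i\}}$ satisfies
\[
h_j\le c,\qquad\|h_j\|^2\le2\sum_{i\le j}t_i^{-4}=O(t_j^{-4}),\qquad W_\eps-F(h_j)\le\sum_{i>j}\frac{t_i^3}{2\eps}=o(t_j^3).
\]
Also $1/\Gamma_n=O(t_j^8)$, $\sum_{k\le n}\gamma_k^2/\Gamma_n=O(t_j^8\log(1/t_j))$, and $\gamma_k/\Gamma_n\ge(1-a)/n$ for $k\le n$. Hence~\eqref{regret} with $s_0=0$ gives
\[
\frac1n\sum_{k_0<k\le n}\E\big[W_\eps-F^{M_k}(w_{k-1})\big]=o(t_j^3).
\]
Let $B_k$ be the event that $|w_{k-1}-c|>t_j/4$ at $0$ or at $t_j$. By~\eqref{quad}, $\sum_{k\le n}\Prob(B_k)=o(n)$.

Let $\sigma_j$ be the first time that $-t_j$ is sampled. Then $\Prob(\sigma_j>n)\le e^{-L}$. Since $x_k$ is independent of $B_k$,
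\[
\Prob(\sigma_j\le n\text{ and }B_{\sigma_j})\le t_j^A\sum_{k\le n}\Prob(B_k)=o(1).
\]
For $x\ne-t_j$, we have $K(-t_j,x)-K(0,x)=t_j^{-2}(K(t_j,x)-K(0,x))$. Outside $B_{\sigma_j}$, the iterate $w=w_{\sigma_j-1}$ therefore satisfies
\[
w(-t_j)=w(0)+t_j^{-2}\big(w(t_j)-w(0)\big)\ge\frac1{2t_j}-1 .
\]
As $M_n$ grows only polynomially in $1/t_j$, this forces $\alpha_{\sigma_j}=-r$ when $\sigma_j\le n$ and $j$ is large. Since $L$ is arbitrary, $\Prob(\alpha_{\sigma_j}=-r)\to1$. The times $\sigma_j$ are distinct, so almost surely $\alpha_k=-r$ infinitely often. At each such time $\|w_k-w_{k-1}\|_1\ge2r$, because $K\ge2$.

\emph{Case $b\ge a$.} Let $\theta=\min(1,C/(2r))$ and choose an integer $N>1+1/\theta$. Take uniform measures on $\X=\Y=\{1,\dots,N\}$, identity kernels, and $c=B(1+\one_{x\ne y})$ with $B$ large. Then $w^\star\ge B$ is constant, and $p^\star\le Ne^{-B/\eps}<\frac12$ off the diagonal.

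If $b>1$, then $|w_n|\le2\sum_kr_k<B$ for large $B$, so convergence is impossible. If $b\le1$, then on the event $w_n\to w^\star$ we eventually have
\[
\alpha_k\ge r_k\big(\theta\one_{x_k\ne y_k}-\one_{x_k=y_k}\big).
\]
The variables in parentheses are i.i.d.\ with positive mean. By the strong law and summation by parts, $\int w_n\dd P=\frac2N\sum_{k\le n}\alpha_k\to+\infty$ almost surely on this event. The event is therefore null.
\end{proof}

\section{Lipschitz Optimal Transport using Multiscale Kernels}\label{sec-lip}

We now take $\X=[0,1]^d$ and $\Y=[0,1]^{d'}$ with the sup norm, labeled so that $d\le d'$. The measures are arbitrary. We call a cost \emph{admissible} if it takes values in $[0,1]$ and is $1$-Lipschitz in each variable.

\medskip\noindent\textbf{Stochastic Multiscale Optimization.}
Fix an accuracy $\delta=2^{-J}$, with $J\ge1$ an integer. Let $\mathcal Q_j$ be the partition of $\X$ into dyadic cubes of side $2^{-j}$. Define
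\[
S_d=\sum_{j=0}^J2^{j(d/2-1)},\qquad N_d=\Big\lceil\frac{S_d^2}{\delta^2}\Big\rceil,\qquad
\kappa(x,x')=\frac1{S_d}\sum_{j=0}^J2^{j(d/2-1)}\sum_{Q\in\mathcal Q_j}\one_Q(x)\one_Q(x'),
\]
and define $\ell$ on $\Y$ in the same way. Then $R^2=2$ and $N_d\ge\delta^{-d}$. Summing the series gives
\[
N_1\le12\delta^{-2},\qquad N_2=(J+1)^2\delta^{-2},\qquad N_d\le12\delta^{-d}\quad(d\ge3).
\]
For a function $g$, let $g^{[j]}$ be the function equal on each cube of $\mathcal Q_j$ to the value of $g$ at its center.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: Multiscale kernel SGD.} Set $M=N_d$ and $n=N_dN_{d'}$.
\begin{enumerate}
\item Draw $\tau$ uniformly in $\{0,\dots,n-1\}$. Run $n$ steps of~\eqref{sgd} with $r_k=\delta$ and $\gamma_k=\gamma=\delta/(M-1)$, and keep $u_\tau$.
\item Let $\hat\mu$ be the empirical measure of $M$ fresh samples $x_i'$ from $\mu$. Define
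$\tilde v(y)=-\eps\log\int e^{(u_\tau(x)-c(x,y))/\eps}\dd\hat\mu(x)$ if $\eps>0$, and $\tilde v(y)=\min_i(c(x_i',y)-u_\tau(x_i'))$ if $\eps=0$.
\item Return the potential $\hat v=\tilde v^{[J]}$, the value $\hat W=\frac1n\sum_kf^M(z_k,w_{k-1})$ and, if $\eps=0$, the measure $\hat\pi$ that puts mass $q_k/n$ at each $z_k$.
\end{enumerate}
\end{minipage}}
\end{center}

The algorithm evaluates the cost $n+M\delta^{-d'}\le2n$ times. The potentials are stored as one number per dyadic cube. For fixed dimensions, this takes $O(\delta^{-d'})$ memory and $O(J)$ operations per SGD step. Below, $\|\cdot\|_{\mathrm{BL}}$ is the supremum of the integral over $1$-Lipschitz functions bounded by $1$.

\begin{proposition}[Rate, uniformly in $\eps$]\label{rate}
For all $\mu,\nu$, every admissible cost and every $\eps\ge0$,
\[
\E\big[W_\eps-H_\eps(\hat v)\big]\le7\delta,\qquad\E|\hat W-W_\eps|\le14\delta .
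\]
If $\eps=0$, then $\E\int c\dd\hat\pi\le W_0+3\delta$, and the marginals of $\hat\pi$ satisfy $\E\|\hat\pi_1-\mu\|_{\mathrm{BL}}\le14\delta$ and $\E\|\hat\pi_2-\nu\|_{\mathrm{BL}}\le14\delta$.
\end{proposition}

For $d\ge3$ we have $n\le144\,\delta^{-d-d'}$, so all these errors are $O(n^{-1/(d+d')})$ with an absolute constant. The proof uses the following estimates.

\begin{lemma}\label{dyadic}
Let $g$ be $1$-Lipschitz on $\X$, and let $o$ be the center of $\X$. Then $|g-g^{[J]}|\le\delta/2$ and $\|g^{[J]}\|_{\mathcal H}^2\le S_d^2(g(o)^2+\frac14)$. If $\mu_m$ is the empirical measure of $m\ge N_d$ samples from $\mu$, then $\E\sup_g|\int g\dd(\mu_m-\mu)|\le\frac32\delta$, the supremum being over $1$-Lipschitz functions.
\end{lemma}

\begin{proof}
The first bound is immediate. Telescoping gives $g^{[J]}=g(o)+\sum_{j=1}^J\sum_{Q\in\mathcal Q_j}g_Q\one_Q$ with $|g_Q|\le2^{-j-1}$. By the definition of $\kappa$,
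\[
\|g^{[J]}\|_{\mathcal H}^2\le S_d\Big(g(o)^2+\sum_{j=1}^J2^{jd}\,4^{-j-1}\,2^{-j(d/2-1)}\Big)\le S_d^2\big(g(o)^2+\tfrac14\big).
\]
Cauchy--Schwarz gives $\E\sum_{Q\in\mathcal Q_j}|\mu_m(Q)-\mu(Q)|\le2^{jd/2}/\sqrt m$. The same expansion therefore bounds the expected supremum by $\delta+S_d/(2\sqrt m)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rate}]
\emph{Step 1: a pathwise primal--dual inequality.} Let $\beta=\delta-\gamma\in[0,\delta]$. Since $\alpha_k\in[-\delta,\gamma]$, we have $\alpha_k^2\le\gamma\delta-\beta\alpha_k$. For any $h\in\K$, compare the iterates with $h-\beta$, which also lies in $\K$. As $K(z,z)=2$, the terms $\beta\alpha_k$ cancel:
\[
\|w_k-h+\beta\|^2\le\|w_{k-1}-h+\beta\|^2+2\alpha_k(w_{k-1}-h)(z_k)+2\gamma\delta .
\]
Sum over $k$ and divide by $2\gamma n$. We have $f^M(z_k,w_{k-1})=(1-q_k)w_{k-1}(z_k)+q_kc(z_k)+\psi(q_k)$ and $\gamma n\ge S_{d'}^2/\delta$. Hence, simultaneously for all $h\in\K$,
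\begin{equation}\label{pd}
\frac1n\sum_{k=1}^n\Big[(1-q_k)h(z_k)+q_kc(z_k)+\psi(q_k)\Big]\le\hat W+\delta+\frac{\delta\,\|h-\beta\|^2}{2S_{d'}^2}.
\end{equation}
By the definition of $\phi_M$, each bracket is at least $f^M(z_k,h)$.

\emph{Step 2: comparison with the optimal potentials.} Choose optimal potentials $u^\star,v^\star$ that are $(c,\eps)$-transforms of one another. They are $1$-Lipschitz. Normalize $v^\star$ to vanish at the center of $\Y$, so that $|v^\star|\le\frac12$ and $-\frac12\le u^\star\le\frac32$. Set $w^\star=u^\star\oplus v^\star$ and $h^\star=(u^\star)^{[J]}\oplus(v^\star)^{[J]}-\delta$. Then $w^\star-2\delta\le h^\star\le w^\star$, and so $F^M(h^\star)\ge W_\eps-2\delta$. Lemma~\ref{dyadic}, applied to $u^\star-\delta-\beta$ and to $v^\star$, gives $\|h^\star-\beta\|^2\le3S_{d'}^2$. With $U=\frac1n\sum_kf^M(z_k,h^\star)$, we deduce from~\eqref{pd} that
\begin{equation}\label{low}
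\hat W\ge U-\tfrac52\delta,\qquad\E U\ge W_\eps-2\delta .
\end{equation}

\emph{Step 3: removing the capacity constraint.} Condition on $(u,v)=(u_\tau,v_\tau)$ and fix $y$. If $\eps>0$, let $p_i=e^{(u(x_i')+\tilde v(y)-c(x_i',y))/\eps}$. If $\eps=0$, let $p_i=M$ at one index attaining the minimum in $\tilde v(y)$, and $p_i=0$ elsewhere. In both cases the $M$ numbers $p_i\ge0$ have mean $1$, so they lie in $[0,M]$. With $s_i=u(x_i')+v(y)-c(x_i',y)$, it follows that
\[
\frac1M\sum_i\phi_M(s_i)\ge\frac1M\sum_i\big(p_is_i-\psi(p_i)\big)=v(y)-\tilde v(y)+\eps .
\]
Integrating in $y$ and taking expectations gives
\[
\E\Big[\int u_\tau\dd\hat\mu+\int\tilde v\dd\nu-\eps\Big]\ge\E F^M(w_\tau)=\E\hat W .
\]
Next, $\int\tilde v^{c,\eps}\dd\hat\mu\ge\int u\dd\hat\mu$. For $\eps=0$ the inequality holds at each $x_i'$. For $\eps>0$ it follows from Jensen's inequality, since $\int e^{(u-\tilde v^{c,\eps})/\eps}\dd\hat\mu=1$. The function $\tilde v^{c,\eps}$ is $1$-Lipschitz, so Lemma~\ref{dyadic} lets us replace $\hat\mu$ by $\mu$. Together with~\eqref{low}, this gives
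\begin{equation}\label{up}
W_\eps\ge\E H_\eps(\tilde v)\ge\E\hat W-\tfrac32\delta\ge W_\eps-6\delta .
\end{equation}
Finally $\tilde v$ is $1$-Lipschitz, so $|\hat v-\tilde v|\le\delta/2$ and $H_\eps(\hat v)\ge H_\eps(\tilde v)-\delta$. This proves the first bound.

\emph{Step 4: the value.} Let $s=h^\star-c$ and $q=\phi_M'(s)$. Then $|s|\le\frac52$. Also $\int q\dd P\le1$, because $q\le p^\star$ if $\eps>0$ and $q=0$ if $\eps=0$. Hence $\int(1-q)^2\dd P\le1+(M-2)\int q\dd P\le M$. Between $0$ and $s$, the slope of $t\mapsto t-\phi_M(t)$ is at most $|1-q|$ in absolute value. Thus $f^M(\cdot,h^\star)=c+s-\phi_M(s)$ has standard deviation at most $\frac12+\frac52\sqrt M\le3\sqrt M$. It follows that $\E|U-\E U|\le3\sqrt{M/n}\le3\delta$. By~\eqref{low} and~\eqref{up},
\[
\E|\hat W-W_\eps|=\E(\hat W-W_\eps)+2\E(W_\eps-\hat W)_+\le\tfrac32\delta+9\delta+\E|U-\E U|\le14\delta .
\]

\emph{Step 5: the plan.} Let $\eps=0$. Taking $h=0$ in~\eqref{pd} gives $\int c\dd\hat\pi\le\hat W+\frac32\delta$, whose expectation is at most $W_0+3\delta$.

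Let $g$ be a $1$-Lipschitz function of $x$ with $|g|\le1$, and take $h=h^\star+g^{[J]}$. By Lemma~\ref{dyadic}, $\|h-\beta\|\le(\sqrt3+\sqrt{5/4})S_{d'}\le3S_{d'}$. Let $\mu_n$ be the empirical measure of $x_1,\dots,x_n$. Since $h^\star\le c$, inequality~\eqref{pd} gives
\[
\int g^{[J]}\dd(\mu_n-\hat\pi_1)\le\hat W-U+\tfrac{11}2\delta .
\]
The right side does not depend on $g$ and has expectation at most $9\delta$. Taking $g=-1$ bounds the expected mass of $\hat\pi$ by $1+9\delta\le\frac{11}2$. Replacing $g^{[J]}$ by $g$ therefore adds at most $\frac{13}4\delta$ to the expected supremum over $g$. Replacing $\mu_n$ by $\mu$ adds at most $\frac32\delta$. The total is below $14\delta$. The same argument applies to functions of $y$.
\end{proof}

\noindent\textbf{A Matching Lower Bound.}
For $d\ge3$, discretizing both measures at accuracy $\delta$ leads to a cost matrix with about $\delta^{-d-d'}$ entries. A discrete solver then stores this matrix or reads it repeatedly. For instance, the linear-memory method of~\cite{AJJST} makes about $1/\delta$ passes, up to logarithms. Algorithm~1 uses each cost value once. We now show that the number of values cannot be reduced by more than a constant factor.

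\begin{proposition}[Lower bound]\label{lower}
Let $\delta=2^{-J}$ with $J\ge2$. There are measures $\mu,\nu$ with the following property. Consider any randomized algorithm that knows $\mu,\nu$ and $\eps$, evaluates $c$ at no more than $\delta^{-d-d'}/40$ adaptively chosen points, and returns a bounded potential $v$. Then, for some admissible cost,
\[
\E\big[W_\eps-H_\eps(v)\big]\ge\frac\delta8-\eps\,d'\log\frac1\delta .
\]
\end{proposition}

\begin{proof}
Let $\nu$ be uniform on the $m'=\delta^{-d'}$ centers $\bar y_j$ of the dyadic cubes of side $\delta$ in $\Y$. Let $\mu$ be uniform on $m=\delta^{-d}/4$ such centers $\bar x_i$ in $\X$. Then $m'\ge4m$. Mark each pair $(\bar x_i,\bar y_j)$ independently with probability $1/(2m)$. With $t=\delta/2$, let $c(z)$ be the minimum of $t$ and the sup-norm distance from $z$ to the marked pairs. This cost is admissible, and each evaluation depends on at most one mark. We may thus suppose that the algorithm queries at most $mm'/10$ marks. It suffices to bound the average error over the marks, with the internal randomness of the algorithm fixed.

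A column $j$ has no mark with probability $(1-\frac1{2m})^m\ge\frac12$, and all mass sent to such a column costs $t$. Since $\psi\ge-\eps$, we get $\E W_\eps\ge t/2-\eps$.

Write $v_j=v(\bar y_j)$, and shift $v$ so that $\max_jv_j=t$. For each row $i$,
\[
v^{c,\eps}(\bar x_i)-\eps\log m'\le\min_j\big(c(\bar x_i,\bar y_j)-v_j\big)\le-\max\big(\{0\}\cup\{v_j:(i,j)\text{ is marked}\}\big).
\]
Let $A_s$ be the set of columns with $v_j>s$, and let $B_s$ be the set of rows with a mark in one of these columns. Integrating over level sets gives
\[
H_\eps(v)\le\eps\log m'-\eps+\int_0^t\big(\nu(A_s)-\mu(B_s)\big)\dd s .
\]
Condition on the queries and their answers. This fixes $A_s$, while the unqueried marks keep their original independent law. Let $n_i$ be the number of queries in row $i$, and set $\lambda_i=(\nu(A_s)-n_i/m')_+\in[0,1]$. Row $i$ has at least $m'\lambda_i$ unqueried pairs in $A_s$. It therefore lies outside $B_s$ with conditional probability at most $e^{-m'\lambda_i/(2m)}\le e^{-2\lambda_i}$. The conditional expectation of the integrand is thus at most
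\[
\frac1m\sum_i\Big(\frac{n_i}{m'}+\lambda_i-1+e^{-2\lambda_i}\Big)\le\frac1{10}+e^{-2}<\frac14,
\]
where we used the convexity of $\lambda\mapsto\lambda-1+e^{-2\lambda}$ on $[0,1]$. Hence $\E[W_\eps-H_\eps(v)]\ge t/4-\eps\log m'$.
\end{proof}

For $d,d'\ge3$, the best worst-case semi-dual error achievable at $\eps=0$ with $n$ cost evaluations is therefore $\Theta(n^{-1/(d+d')})$, and kernel SGD attains it. The two bounds still match when $\eps\le\delta/(16d'\log(1/\delta))$.

\section*{Conclusion}

Kernel SGD needs neither potentials in the RKHS nor entropic regularization. Its last iterate converges when the projection radius decays polynomially and more slowly than the step, and both requirements on the exponent are necessary. With a multiscale kernel, it computes Kantorovich potentials for Lipschitz costs using an optimal number of cost evaluations in dimensions three and higher. We do not claim that this rate is optimal in dimensions one and two, for smoother costs, or for a fixed $\eps>0$, where empirical estimators reach parametric rates with constants that depend on $\eps$~\cite{RS}.

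\begin{thebibliography}{99}\small
\bibitem{AJJST} S.~Assadi, A.~Jambulapati, Y.~Jin, A.~Sidford and K.~Tian. Semi-streaming bipartite matching in fewer passes and optimal space. \emph{SODA}, 2022.
\bibitem{Aug} B.~Augustino, Y.~Sun, A.~Acharya, S.~Chakrabarti, J.~L.~Kim, S.~H.~Sureshbabu and C.~Che. Faster algorithms for multimarginal optimal transport. arXiv:2608.09513, 2026.
\bibitem{ABRR} A.~Azarmehr, S.~Behnezhad, M.~Roghani and A.~Rubinstein. Tight pair query lower bounds for matching and earth mover's distance. arXiv:2510.16351, 2025.
\bibitem{BBT} B.~Bercu, J.~Bigot and G.~Thurin. Stochastic optimal transport in Banach spaces for regularized estimation of multivariate quantiles. arXiv preprint, 2023.
\bibitem{BKB} E.~Berthier, Z.~Kobeissi and F.~Bach. A stochastic optimization approach to control-affine optimal control problems. arXiv:2609.29265, 2026.
\bibitem{DB} A.~Dieuleveut and F.~Bach. Nonparametric stochastic approximation with large step-sizes. \emph{Ann. Statist.}, 44, 2016.
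\bibitem{Dudley} R.~M.~Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40, 1969.
\bibitem{Genans} F.~Genans, A.~Godichon-Baggioni, F.-X.~Vialard and O.~Wintenberger. Stochastic optimization in semi-discrete optimal transport: convergence analysis and minimax rate. arXiv:2510.25287, 2025.
\bibitem{GCPB} A.~Genevay, M.~Cuturi, G.~Peyr\'e and F.~Bach. Stochastic optimization for large-scale optimal transport. \emph{NIPS}, 2016. arXiv:1605.08527.
\bibitem{KM} J.~Korman and R.~J.~McCann. Optimal transportation with capacity constraints. \emph{Trans. Amer. Math. Soc.}, 367, 2015.
\bibitem{KMS} J.~Korman, R.~J.~McCann and C.~Seis. Dual potentials for capacity constrained optimal transport. \emph{Calc. Var. Partial Differential Equations}, 54, 2015.
\bibitem{LR} A.~Leclaire and J.~Rabin. A stochastic multi-layer algorithm for semi-discrete optimal transport with applications to texture synthesis and style transfer. \emph{J. Math. Imaging Vision}, 63, 2021.
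\bibitem{LOW} P.~K.~Leung, R.~Okada and S.~L.-H.~Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049, 2026.
\bibitem{LZ} Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531, 2023.
\bibitem{MP} A.~Mensch and G.~Peyr\'e. Online Sinkhorn: optimal transport distances from sample streams. \emph{NeurIPS}, 2020.
\bibitem{Merigot} Q.~M\'erigot. A multiscale approach to optimal transport. \emph{Computer Graphics Forum}, 30, 2011.
\bibitem{Nutz} M.~Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2021.
\bibitem{RS} P.~Rigollet and A.~J.~Stromme. On the sample complexity of entropic optimal transport. \emph{Ann. Statist.}, 53, 2025.
\bibitem{Sherman} J.~Sherman. Generalized preconditioning and undirected minimum-cost flow. \emph{SODA}, 2017.
\bibitem{Vacher} A.~Vacher, B.~Muzellec, A.~Rudi, F.~Bach and F.-X.~Vialard. A dimension-free computational upper-bound for smooth optimal transport estimation. \emph{COLT}, 2021.
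\bibitem{Villani} C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.
\bibitem{WB} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25, 2019.
\bibitem{YP} Y.~Ying and M.~Pontil. Online gradient descent learning algorithms. \emph{Found. Comput. Math.}, 8, 2008.
\bibitem{ZG} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\end{thebibliography}

\appendix
\section{Convergence of the Capacity-Constrained Dual as $M\to\infty$}\label{app}

Call $p$ a \emph{coupling density} if $pP$ is a coupling of $\mu$ and $\nu$, and set $I(p)=\int(cp+\psi(p))\dd P$. If $p\le M<\infty$, $h\in\A$ and $s=h-c$, then $\int hp\dd P=\int h\dd P$. Therefore
\begin{equation}\label{gap}
I(p)-F^M(h)=\int\big(\phi_M(s)+\psi(p)-ps\big)\dd P,
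\end{equation}
and the integrand is nonnegative. We start by constructing bounded densities that are nearly optimal.

\begin{lemma}\label{bounded}
There are bounded coupling densities $p_j$ with $I(p_j)\to W_\eps$. If $\eps>0$, they can be chosen to converge to $p^\star$ in $L^1(P)$. If $\eps=0$, each can be chosen constant on the cells of a finite product partition.
\end{lemma}

\begin{proof}
Let $\eps>0$, $t\in(0,1)$ and $N\ge1$. Set $\bar p=(1-t)\min(p^\star,N)$, $A(x)=1-\int\bar p\dd\nu$ and $B(y)=1-\int\bar p\dd\mu$. The functions $A,B$ take values in $[t,1]$ and have the same integral $m\ge t$. Hence $p=\bar p+A(x)B(y)/m$ is a bounded coupling density, with $p\le p^\star+1/t$. As $N\to\infty$, it converges a.e.\ to $(1-t)p^\star+t$. Both $|c|p^\star$ and $\psi(p^\star)$ are integrable. Dominated convergence and convexity therefore give $\lim_NI(p)\le(1-t)W_\eps+tI(1)$. Let $t\to0$ and take a diagonal sequence.

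For $\eps=0$ we use the standard block approximation. Partition $\X$ into finitely many Borel sets $A_i$, all of diameter at most $t$ except one of mass at most $t$. Partition $\Y$ likewise into sets $B_j$. Given an optimal plan $\pi$, let $p=\pi(A_i\times B_j)/P(A_i\times B_j)$ on each cell of positive $P$-mass, and $p=0$ elsewhere. This is a coupling density, and $pP\to\pi$ weakly as $t\to0$. The cost is continuous, and by our assumptions it is uniformly integrable over all couplings. Hence $I(p)\to W_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{stab}]
Claim (i) follows from~\eqref{gap} and Lemma~\ref{bounded}. For (ii), we thus have $F^{M_k}(h_k)\to W_\eps$. It suffices to prove the conclusions along a subsequence of any given subsequence.

Set $s_k=h_k-c$. The functions $\phi_{M_k}(s_k)-s_k$ are nonnegative, and their integrals $\int c\dd P-F^{M_k}(h_k)$ are bounded by some constant $L$. For $2\le q\le M_k$,
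\[
\phi_{M_k}(s)-s\ge s_-+(q-1)s_+-\psi(q)_+ .
\]
It follows that $(s_k)$ is bounded in $L^1(P)$, and that for every measurable set $E$,
\[
\int_E(s_k)_+\dd P\le\frac{L+\psi(q)_+P(E)}{q-1}.
\]
The positive parts $(s_k)_+$ are therefore uniformly integrable. If $\eps=0$, they tend to $0$ in $L^1(P)$.

\emph{Case $\eps>0$.} Repeating terms of the sequence in Lemma~\ref{bounded} if necessary, we may assume that $p_k\le M_k$ for large $k$. By~\eqref{gap}, $\phi_{M_k}(s_k)+\psi(p_k)-p_ks_k\to0$ in $L^1(P)$. Pass to a subsequence along which this convergence and $p_k\to p^\star\in(0,\infty)$ hold a.e. At such a point, for every fixed $q\ge0$,
\[
\limsup_k\big((q-p_k)s_k-\psi(q)+\psi(p_k)\big)\le0 .
\]
Letting $q$ tend to $p^\star$ from above and from below gives $s_k\to\psi'(p^\star)=w^\star-c$. Hence $h_k\to w^\star$, $\phi_{M_k}(s_k)\to\eps p^\star$ and $\phi'_{M_k}(s_k)\to p^\star$ a.e.

Now write
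\[
F^{M_k}(h_k)-W_\eps=\int(h_k-w^\star)_+\dd P-\int(h_k-w^\star)_-\dd P-\Big(\int\phi_{M_k}(s_k)\dd P-\eps\Big).
\]
The left side tends to $0$. So does the first integral, by uniform integrability. By Fatou's lemma, the last parenthesis has nonnegative lower limit. Thus the second integral and the parenthesis both tend to $0$, and $h_k\to w^\star$ in $L^1(P)$. Since $\eps\phi_M'\le\phi_M$, we also get $\limsup_k\int\phi'_{M_k}(s_k)\dd P\le1$. Fatou's and Scheff\'e's lemmas then give $\phi'_{M_k}(s_k)\to p^\star$ in $L^1(P)$.

\emph{Case $\eps=0$.} Write $h_k=g_k\oplus g_k'$ with $\int g_k'\dd\nu=0$. Then $(g_k)$ and $(g_k')$ are bounded in $L^1(\mu)$ and $L^1(\nu)$. Given $\eta>0$, take a density $p$ from Lemma~\ref{bounded} with $I(p)\le W_0+\eta$. For $M\ge2\sup p$ we have $\phi_M(s)-ps=(M-p)s_++ps_-\ge p|s|$. So~\eqref{gap} gives $\limsup_k\int p|s_k|\dd P\le\eta$.

Since $\int p\dd\nu=1$,
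\[
g_k=\int ps_k\dd\nu+\int pc\dd\nu-\int pg_k'\dd\nu .
\]
The first term eventually has $L^1(\mu)$ norm at most $2\eta$. The second is fixed. The third stays bounded in the finite-dimensional space of functions that are constant on the cells $A_i$. As $\eta$ is arbitrary, $(g_k)$ is relatively compact in $L^1(\mu)$. The same argument applies to $(g_k')$.

Any limit point $w$ of $(h_k)$ thus lies in $\A$. It satisfies $w\le c$ a.e., because $(s_k)_+\to0$. It also satisfies $\int w\dd P\ge W_0$, because $\int h_k\dd P\ge F^{M_k}(h_k)$. Hence $F(w)\ge W_0$, and (i) gives $w\in\Sol$.
\end{proof}

\end{document}
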